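# A Scaled Partial Conjugate Gradient Method for General Optimal Control Problems, with a Matching Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—Bertsekas gave a scaled conjugate gradient method whose cycles of at most $n+1$ steps converge superlinearly, for optimal control problems that are linear in the state and have no intermediate state cost ($n =$ state space dimension). We remove both restrictions. For a general unconstrained discrete-time problem with $N$ stages and $m$ controls per stage, we construct a deterministic scaling from gradient differences. The resulting Fletcher–Reeves method, with exact line searches, operates in cycles of fewer than $2\sqrt{6nmN}+m+1$ steps, against $mN$ for the ordinary conjugate gradient method. The cycles converge quadratically near any minimum with positive definite Hessian, and one cycle solves a strictly convex linear-quadratic problem. We also show that for $n\ge2$ and large $N$ this cycle length is optimal, within a constant factor, among deterministic methods that see only the cost, its gradient, and the Hessian of the Hamiltonian with respect to the controls. With at most $\sqrt{2(n-1)mN}-m-3n$ evaluations, no such method improves on the worst-case Chebyshev bound for linear-quadratic problems.

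## I. Introduction

The conjugate gradient method has long been used in optimal control [2], since all it needs is the gradient supplied by the adjoint equation. Its classical guarantees depend on the total number $mN$ of control variables. A linear-quadratic problem is solved in $mN$ steps, and on smooth problems the method restarted every $mN$ steps converges quadratically from cycle to cycle [3].

Bertsekas [1] found a class of problems for which much shorter cycles suffice. If the system is linear in the state and the state is penalized only at the final time, the Hessian of the cost is a block diagonal matrix plus a matrix of rank $s\le n$. Scaling by the block diagonal part then solves linear-quadratic problems in $s+1$ steps and gives $(s+1)$-step superlinear convergence. The latter was obtained for the implementation of Luenberger [4] and conjectured for that of Fletcher and Reeves. A cost on the intermediate states, or nonlinearity in the state, destroys the low rank. The same scaling may then require $N$ steps even when $n=m=1$.

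Two kinds of methods are known to exploit the general problem. The first works with the individual stages. It includes Newton's method implemented through a Riccati equation [5], [6] and pointwise quasi-Newton methods [7], which need second derivatives of the stage functions or the state and adjoint trajectories. The second kind is randomized. The Hessian has off-diagonal blocks of low rank, and such matrices can be reconstructed from a number of products with random vectors that is independent of their order [8]–[10]. The success and accuracy of the reconstruction depend on the sample drawn. For deterministic methods that work with the cost and its gradient, as the conjugate gradient method does, we know of no general guarantee of smaller order than $mN$, and of no lower bound that grows with $N$.

In this paper, we show that for such methods the right order is $\sqrt{nmN}$. Section III describes a new scaling for the method of [1]. In Section IV we prove that with this scaling, cycles of fewer than $2\sqrt{6nmN}+m+1$ steps converge quadratically near any minimum with positive definite Hessian, and solve every linear-quadratic problem (Proposition 3). The conjecture of [1] follows from the same analysis. In Section V we prove that for $n\ge2$ and large $N$ the order cannot be lowered by any deterministic method using the information of [1] in the form of costs, gradients, and the scaling matrix of that paper (Proposition 4). The lower bound does not apply to the two kinds of methods of the preceding paragraph. Section VI contains an example.

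Several of our tools are classical. Perturbing many variables in one gradient difference goes back to [11], and has been used to build preconditioners [12]. The comparison of nonquadratic and quadratic conjugate gradient iterates is due to Cohen [3]. The lower bound uses the resisting oracle of Nemirovsky and Yudin [13], [14] and the extremal quadratic of Greenbaum [15]; see [16] for recent lower bounds for unstructured systems. What is new is the scaling with its rank estimate, and the localization of the resisting oracle in time, which keeps the state dimension fixed.

## II. The General Optimal Control Problem

We consider the system

$$x_{k+1}=f_k(x_k,u_k),\qquad k=0,\cdots,N-1, \tag{1}$$

with $x_0$ given, $x_k\in R^n$, $u_k\in R^m$, and the cost functional

$$J(u)=G(x_N)+\sum_{k=0}^{N-1}l_k(x_k,u_k),\qquad u=(u_0,\cdots,u_{N-1}). \tag{2}$$

There are no constraints, and $f_k$, $l_k$, $G$ are three times continuously differentiable. The problem is called *linear-quadratic* if the $f_k$ are affine, $l_k$ and $G$ are polynomials of degree at most two, and $\nabla^2J$ is positive definite. A prime denotes transposition, norms are Euclidean or spectral, and matrix inequalities are in the semidefinite sense.

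Let $H_k=l_k+p_{k+1}'f_k$ be the Hamiltonian, where $p_k=\partial H_k/\partial x_k$ and $p_N=\partial G/\partial x_N$. The $k$th block of $\nabla J$ is $\partial H_k/\partial u_k$. We write $\partial^2H/\partial u^2$ for the block diagonal matrix with blocks $\partial^2H_k/\partial u_k^2$.

The class treated in [1] is the one in which $f_k=A_kx_k+\phi_k(u_k)$ and $l_k$ does not depend on $x_k$. If $s\le n$ bounds the rank of the Hessian of $G$, then for that class [1, eq. (7)]

$$\operatorname{rank}\left(\nabla^2J-\frac{\partial^2H}{\partial u^2}\right)\le s. \tag{3}$$

In general only a weaker property survives. Fix $k$ with $1\le k\le N-1$, and let $v=(u_0,\cdots,u_{k-1})$ and $w=(u_k,\cdots,u_{N-1})$. The cost has the form $J_1(v)+J_2(x_k(v),w)$, so that

$$\operatorname{rank}\frac{\partial^2J}{\partial w\,\partial v}=\operatorname{rank}\left(\frac{\partial^2J_2}{\partial w\,\partial x_k}\,\frac{\partial x_k}{\partial v}\right)\le n. \tag{4}$$

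This is the familiar quasiseparable structure [17].

We shall study convergence to a point $u^*$ at which $\nabla J(u^*)=0$ and $\nabla^2J(u^*)$ is positive definite. There are then positive numbers $\delta,\lambda,\Lambda,K$ such that

$$\lambda I\le\nabla^2J(u)\le\Lambda I,\qquad \|\nabla^2J(u)-\nabla^2J(\bar u)\|\le K\|u-\bar u\| \tag{5}$$

for all $u,\bar u$ in the closed ball of radius $\delta$ about $u^*$. No sign condition is imposed on the Hessians of $H_k$ or $G$.

## III. Algorithms for the General Problem

*The Scaled Conjugate Gradient Cycle*

Given a point $u^0$, a positive definite symmetric matrix $S$, and an integer $r\ge0$, set $d_0=-S^{-1}\nabla J(u^0)$ and, for $j=0,\cdots,r$,

$$u^{j+1}=u^j+\alpha_jd_j,\qquad d_{j+1}=-S^{-1}\nabla J(u^{j+1})+\beta_jd_j, \tag{6}$$

$$\beta_j=\frac{\nabla J(u^{j+1})'S^{-1}\nabla J(u^{j+1})}{\nabla J(u^j)'S^{-1}\nabla J(u^j)}. \tag{7}$$

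The stepsize $\alpha_j$ is the smallest positive zero of $\nabla J(u^j+\alpha d_j)'d_j$. Hence

$$\nabla J(u^j)'d_j=-\nabla J(u^j)'S^{-1}\nabla J(u^j),$$

and each $d_j$ is a descent direction. If a gradient vanishes, the method stops and that point is taken as $u^{r+1}$. Otherwise it is restarted from $u^{r+1}$ with a new matrix $S$.

*Scaling by the Hamiltonian*

The method of [1] is (6), (7) with $S=\partial^2H/\partial u^2(u^0)$ and $r=s$.

*Scaling by Segments*

Choose an integer $b$ with $1\le b\le N$. Divide the stages into $L=\lceil N/b\rceil$ consecutive segments of $b$ stages each, the last one possibly shorter. Let $m_i\le bm$ be the number of control variables in segment $i$. Let $n_i$ be $n$ times the number of segments adjacent to segment $i$, so that

$$\sum_{i=1}^Ln_i=2n(L-1). \tag{8}$$

Let $\Omega$ be the $Nm\times bm$ matrix whose $i$th block of rows, $\Omega_i$, consists of the first $m_i$ rows of the identity matrix of order $bm$. Thus each column $\omega_\nu$ of $\Omega$ perturbs one variable in every segment that is long enough.

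At the start of a cycle, take any $h$ with $0<h\le\|\nabla J(u^0)\|$, and form the matrix $Y$ with columns

$$\frac{\nabla J(u^0+h\omega_\nu)-\nabla J(u^0)}{h},\qquad \nu=1,\cdots,bm. \tag{9}$$

With $Y_i$ denoting the rows of $Y$ that belong to segment $i$, put

$$Z_i=\tfrac12\left(Y_i\Omega_i'+\Omega_iY_i'\right). \tag{10}$$

If $m_i>n_i$, let $\sigma_i$ be the $(n_i+1)$st smallest eigenvalue of $Z_i$, counted with multiplicity. Obtain $S_i$ from $Z_i$ by raising to $\sigma_i$ every eigenvalue below $\sigma_i$, keeping the eigenvectors. If $m_i\le n_i$, or if $\sigma_i\le0$, take $S_i=I$ instead. The cycle (6), (7) is then run with

$$S=\operatorname{diag}(S_1,\cdots,S_L),\qquad r=6n(L-1). \tag{11}$$

We count each difference in (9) and each line search as one *step*. When $J$ is quadratic a step costs one gradient evaluation, because the gradient is affine along a line. A cycle consists of

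$$p=bm+6n(L-1)+1$$

steps. For the choice

$$b=\min\left\{N,\ \left\lceil\sqrt{6nN/m}\,\right\rceil\right\} \tag{12}$$

we have $bm<\sqrt{6nmN}+m$. Moreover, either $L=1$, or $6n(L-1)<6nN/b\le\sqrt{6nmN}$. Therefore

$$p<2\sqrt{6nmN}+m+1. \tag{13}$$

The method uses no second derivatives, no random numbers, and no knowledge of the constants in (5). It stores $O(Nm\cdot bm)$ numbers, and forming $S$ takes $O(Nm(bm)^2)$ arithmetic operations. The saving is thus in evaluations of the gradient, that is, in solutions of the system and adjoint equations.

## IV. Motivation and Rate of Convergence

We first illustrate why a new scaling is needed. The example is a form of the standard hard quadratic for gradient methods [18].

*Example 1:* Let $x_{k+1}=u_k$, $x_0=1$, and

$$J(u)=\tfrac12x_N^2+\tfrac12\sum_{k=0}^{N-1}(u_k-x_k)^2.$$

Here $\partial^2H/\partial u^2=I$, the Hessian is tridiagonal, and the optimal cost is $1/(2N+2)$. Start the method of [1] at $u=0$, where only the first component of the gradient is nonzero. By induction, after $j$ steps only $u_0,\cdots,u_{j-1}$ can be nonzero, however the restarts are placed. For $j<N$ the cost is then at least $1/(2j+2)$, so at least $N$ steps are required.

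The differences (9) gather information from all segments at once. They do not yield the diagonal blocks of the Hessian, since each segment is disturbed by the perturbations of the others. However, the disturbance reaches a segment only across its two ends, and so has low rank. The next proposition makes this precise.

*Proposition 1:* Let $F=\nabla^2J(u^*)$, and let $Z_i^*$, $\sigma_i^*$, $S^*$ result from the segment construction with $Y=F\Omega$. Then:

a) $\sigma_i^*\ge\lambda$ whenever $m_i>n_i$, and $\min\{1,\lambda\}I\le S^*\le\max\{1,\sqrt L\,\Lambda\}I$;

b) $\operatorname{rank}(F-S^*)\le6n(L-1)$;

c) if $S$ is constructed from a matrix $Y$ with $\|Y-F\Omega\|<\lambda$, then $\|S-S^*\|\le3\sqrt{bm}\,\|Y-F\Omega\|$.

*Proof:* Partition $F$ into blocks $F_{ij}$ according to the segments. Let $V_i\subset R^{m_i}$ be spanned by the columns of all $F_{ij}$ with $j\ne i$. By (4), the blocks with $j<i$ together have rank at most $n$. By (4) and symmetry, so do the blocks with $j>i$. Hence $\dim V_i\le n_i$. Since $\Omega_i\Omega_i'=I$,

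$$Z_i^*=F_{ii}+\tfrac12(E_i+E_i'),\qquad E_i=\sum_{j\ne i}F_{ij}\Omega_j\Omega_i', \tag{14}$$

and the columns of $E_i$ lie in $V_i$.

Suppose that $m_i>n_i$. If $y\perp V_i$, then $E_i'y=0$, so

$$y'Z_i^*y=y'F_{ii}y\ge\lambda\|y\|^2.$$

These vectors form a subspace of codimension at most $n_i$, and the Courant–Fischer theorem gives $\sigma_i^*\ge\lambda$. Also $\|Z_i^*\|\le\|F\Omega\|\le\sqrt L\,\Lambda$. This proves a).

For b), still with $m_i>n_i$, consider the vectors $y\in R^{m_i}$ such that

1) $y\perp V_i$;
2) $E_iy=0$;
3) $y$ is orthogonal to the eigenvectors of $Z_i^*$ whose eigenvalues are below $\sigma_i^*$.

Each requirement amounts to at most $n_i$ linear equations. For such $y$ we have $S_i^*y=Z_i^*y=F_{ii}y$ by (14), and $F_{ji}y=F_{ij}'y=0$ for $j\ne i$. Thus $y$, extended by zero outside segment $i$, lies in the null space of $F-S^*$.

It follows that each segment contributes at least $m_i-3n_i$ independent null vectors. This is trivially true when $m_i\le n_i$. Summing over $i$ and using (8) gives b).

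For c), let $\eta=\|Y-F\Omega\|$ and $m_i>n_i$. Then $\|Z_i-Z_i^*\|\le\eta$, so $|\sigma_i-\sigma_i^*|\le\eta$ by Weyl's inequality, and $\sigma_i>0$. Consequently

$$S_i=\sigma_iI+(Z_i-\sigma_iI)_+,$$

and likewise for $S_i^*$. Here $(\cdot)_+$ is the projection onto the positive semidefinite cone, which is nonexpansive in the Frobenius norm. The Frobenius norm of $S_i-S_i^*$ is therefore at most $\sqrt{m_i}\,\eta+2\sqrt{m_i}\,\eta$. The remaining blocks of $S$ and $S^*$ both equal $I$. Q.E.D.

We next convert a rank estimate into a rate of convergence. The argument adapts that of [3] to a cycle shorter than the dimension and to a scaling that depends on the starting point. We use the standard fact that the conjugate gradient method minimizes a strictly convex quadratic in at most as many steps as the Hessian has distinct eigenvalues [19, Theorem 5.4].

*Proposition 2:* Let $S^*$ be symmetric, with $\mu^{-1}I\le S^*\le\mu I$ and $\operatorname{rank}(\nabla^2J(u^*)-S^*)\le r$, and let $K_1>0$. There are $\epsilon,C>0$, depending only on $Nm,r,\mu,K_1$ and the constants in (5), with the following property. If $e=\|u^0-u^*\|\le\epsilon$ and $S$ is symmetric with $\|S-S^*\|\le K_1e$, then the cycle (6), (7) is well defined and

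$$\|u^{r+1}-u^*\|\le Ce^2.$$

*Proof:* All constants below depend only on the quantities listed. We assume $e>0$.

Let $\chi=\sqrt{\Lambda/\lambda}$, and take $\epsilon<\delta/\chi$. In the ball of (5),

$$\tfrac12\lambda\|u-u^*\|^2\le J(u)-J(u^*)\le\tfrac12\Lambda\|u-u^*\|^2.$$

A path from $u^0$ along which $J$ does not increase therefore stays within distance $\chi e$ of $u^*$. In particular the stepsizes exist, and for $0\le j\le r+1$,

$$\|u^j-u^*\|\le\chi e,\qquad \|u^{r+1}-u^*\|\le\chi\|u^j-u^*\|\le\frac{\chi}{\lambda}\|\nabla J(u^j)\|. \tag{15}$$

So it is enough to find one index $j\le r+1$ with $\|\nabla J(u^j)\|=O(e^2)$.

Put

$$\tilde F=\nabla^2J(u^*)+S-S^*,\qquad R=S^{-1/2}\tilde FS^{-1/2}.$$

For small $\epsilon$, the matrix $S$ has its eigenvalues in $[1/(2\mu),2\mu]$, and $R$ has its eigenvalues in $[\lambda/(4\mu),4\mu\Lambda]$. Since $\tilde F-S$ has rank at most $r$, so does $R-I$. Thus $R$ has at most $r+1$ distinct eigenvalues.

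By (5) and (15), $\nabla J(u^j)=\tilde F(u^j-u^*)+O(e^2)$. In terms of $g_j=S^{-1/2}\nabla J(u^j)$ and $v_j=S^{1/2}d_j$, we have $v_0=-g_0$ and

$$g_{j+1}=g_j+\alpha_jRv_j+\zeta_j,\qquad g_{j+1}'v_j=0,\qquad v_{j+1}=-g_{j+1}+\frac{\|g_{j+1}\|^2}{\|g_j\|^2}v_j. \tag{16}$$

Here $\|\zeta_j\|\le\eta=c_1e^2$ for a constant $c_1>0$. If some $\|g_j\|$ is less than $\eta$, we are done. Assume then that $\|g_j\|\ge\eta$ for all $j\le r+1$.

For $v\ne0$, let $\Pi_v=I-Rvv'/(v'Rv)$. Then $\|\Pi_v\|\le\theta$, where $\theta=1+16\mu^2\Lambda/\lambda$. Applying $\Pi_{v_j}$ to the first equation in (16), and using the second, gives

$$g_{j+1}=\Pi_{v_j}(g_j+\zeta_j),\qquad \|g_{j+1}\|\le2\theta\|g_j\|. \tag{17}$$

By (16), the ratios $t_j=\|v_j\|/\|g_j\|$ satisfy $t_0=1$ and

$$t_{j+1}^2=1+\frac{\|g_{j+1}\|^2}{\|g_j\|^2}\,t_j^2\le1+4\theta^2t_j^2.$$

Hence, with $\Gamma=(1+4\theta^2)^{(r+1)/2}$, the pairs $z_j=(g_j,v_j)$, $j\le r+1$, lie in the cone

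$$\mathcal C=\{(g,v):\ \|g\|\le\|v\|\le\Gamma\|g\|\}.$$

Define a map $\Phi$ on $\mathcal C$ by $\Phi(0)=0$ and $\Phi(g,v)=(g^+,v^+)$, where

$$g^+=\Pi_vg,\qquad v^+=-g^++\frac{\|g^+\|^2}{\|g\|^2}v.$$

This is one conjugate gradient step for a quadratic with Hessian $R$. The pairs $\bar z_j=\Phi^j(z_0)$, $j\le r+1$, lie in $\mathcal C$, by the computation just made with $\zeta_j=0$. Also $\bar z_{r+1}=0$, by finite termination.

For $(g^+,v^+)=\Phi(z_j)$, relations (16) and (17) yield

$$\|g_{j+1}-g^+\|\le\theta\eta,$$

$$\|v_{j+1}-v^+\|\le\theta\eta\left(1+\frac{(\|g_{j+1}\|+\|g^+\|)\,\|v_j\|}{\|g_j\|^2}\right)\le\theta\eta(1+3\theta\Gamma).$$

Thus $\|z_{j+1}-\Phi(z_j)\|\le c_2\eta$ for a constant $c_2$.

Finally, $\Phi$ is Lipschitz on $\mathcal C$. Indeed, it is smooth in $(R,g,v)$ wherever $R$ is positive definite and $g,v\ne0$. By compactness, one constant $c_3$ bounds both $\|\Phi\|$ and the Lipschitz constant of $\Phi$ on the unit vectors of $\mathcal C$, for all symmetric $R$ with spectrum in the interval above. Since $\Phi$ is positively homogeneous, for $z,\bar z\in\mathcal C$ with $0<\|z\|\le\|\bar z\|$ we get

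$$\|\Phi(z)-\Phi(\bar z)\|\le c_3\|z\|\left\|\frac z{\|z\|}-\frac{\bar z}{\|\bar z\|}\right\|+c_3\left(\|\bar z\|-\|z\|\right)\le3c_3\|z-\bar z\|.$$

The final bound also holds when $z=0$. Therefore

$$\|z_{j+1}-\bar z_{j+1}\|\le3c_3\|z_j-\bar z_j\|+c_2\eta.$$

As $z_0=\bar z_0$ and $\bar z_{r+1}=0$, we conclude that $\|g_{r+1}\|=O(e^2)$. Q.E.D.

We can now prove the first main result.

*Proposition 3:* Consider problem (1), (2) and the method (6), (7) with scaling by segments, where $b$ is given by (12). A cycle has fewer than $2\sqrt{6nmN}+m+1$ steps, and the following hold.

a) If the problem is linear-quadratic, one cycle reaches the optimal control from any starting point.

b) If $\nabla J(u^*)=0$ and (5) holds, there are $\epsilon,C>0$, depending only on $n,m,N,\delta,\lambda,\Lambda,K$, such that every cycle started within distance $\epsilon$ of $u^*$ satisfies

$$\|u^{r+1}-u^*\|\le C\|u^0-u^*\|^2. \tag{18}$$

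The successive cycles then converge quadratically to $u^*$.

*Proof:* The bound on the number of steps is (13).

In case a), the differences (9) are exact, so $S=S^*$. By Proposition 1, $S$ is positive definite and $S^{-1/2}FS^{-1/2}$ differs from $I$ by a matrix of rank at most $r$. It has at most $r+1$ distinct eigenvalues, and the cycle terminates at $u^*$.

In case b), let $e=\|u^0-u^*\|$. We have $h\le\Lambda e$ and $\|\omega_\nu\|\le\sqrt L$. For small $e$, all points used in (9) lie in the ball of (5). Each column of $Y-F\Omega$ then has norm at most $K\sqrt L\,(1+\Lambda\sqrt L)e$.

By Proposition 1 c), $\|S-S^*\|=O(e)$. Parts a) and b) of that proposition supply the other hypotheses of Proposition 2, and (18) follows. After decreasing $\epsilon$ so that $C\epsilon\le1/2$, the estimate applies to every later cycle. Q.E.D.

Proposition 2 also applies to the original method of [1], on the class of problems treated there. Take $S^*=\partial^2H/\partial u^2(u^*)$, which is assumed positive definite in [1], and $r=s$. The rank condition is (3), and $\partial^2H/\partial u^2$ is locally Lipschitz. Hence the Fletcher–Reeves implementation converges $(s+1)$-step quadratically, which implies the conjecture stated after (35) in [1].

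In [1] the stepsize minimizes $J$ over the whole line. This makes no difference once the iterates converge to $u^*$, because $J$ is strictly convex in the ball of (5).

## V. A Lower Bound on the Cycle Length

The cycle length of [1] does not depend on $N$, whereas (13) does. We show that this is forced by the presence of an intermediate state cost.

By a *deterministic method with $q$ evaluations* we mean a rule that selects points $u^1,\cdots,u^q$ in turn, receives the values of $J$, $\nabla J$ and $\partial^2H/\partial u^2$ at each, and then returns a point $u^{q+1}$. Each point may be an arbitrary function of the values received earlier. On quadratic problems this includes methods with exact line searches, a search from a point with known gradient counting as one evaluation. We take $u=0$ as the reference starting point.

For $\kappa>1$, let

$$\tau_q=C_q\!\left(\frac{\kappa+1}{\kappa-1}\right),$$

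where $C_q$ is the Chebyshev polynomial of degree $q$.

*Proposition 4:* Let $n\ge2$, $\kappa>1$, $\rho>0$, and

$$1\le q\le\sqrt{2(n-1)mN}-m-3n. \tag{19}$$

For every deterministic method with $q$ evaluations there is a linear-quadratic problem

$$x_{k+1}=A_kx_k+B_ku_k,\qquad x_0=0,$$

$$J(u)=\sum_{k=0}^{N-1}\tfrac12\|u_k\|^2+\sum_{k=1}^{N}\left(\tfrac12x_k'Q_kx_k+c_k'x_k\right),\qquad Q_k\ge0, \tag{20}$$

with $I\le\nabla^2J\le\kappa I$ and $\|u^*\|=\rho$, on which

$$J(u^{q+1})-J(u^*)\ge\tau_q^{-2}\,[J(0)-J(u^*)]. \tag{21}$$

*Proof:* We construct a hard quadratic in $q+1$ variables, hide its variables along the time axis, and realize the result with $n$ states.

*Step 1: the hard quadratic.* This step follows [14], [15]. Let

$$t_i=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{i\pi}q,\qquad \pi_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i},\qquad i=0,\cdots,q.$$

By Lagrange interpolation, $P(0)=\sum_i\pi_iP(t_i)$ for every polynomial $P$ of degree at most $q$. The sign of $\pi_i$ is $(-1)^i$. The polynomial $C_q((\kappa+1-2t)/(\kappa-1))$ takes the value $(-1)^i$ at $t_i$, so $\sum_i|\pi_i|=\tau_q$. If $P(0)=1$, the Cauchy–Schwarz inequality gives

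$$\frac{\sum_i|\pi_i|P(t_i)^2}{\sum_i|\pi_i|}\ge\tau_q^{-2}. \tag{22}$$

Let $D=\operatorname{diag}(t_0,\cdots,t_q)$, and let $y$ be a positive multiple of the vector with components $\sqrt{|\pi_i|t_i}$. Choose the multiple so that $\|D^{-1}y\|=\rho$. Consider the function $\frac12z'Dz-y'z$.

A point in the span of $y,Dy,\cdots,D^{q-1}y$ has the form $z=(I-P(D))D^{-1}y$, with $P$ as in (22). The excess of the function over its minimum at this point, divided by the excess at $z=0$, is the left side of (22).

The vectors $y,Dy,\cdots,D^qy$ are independent, since the $t_i$ are distinct and $y$ has no zero component. In the basis obtained by orthonormalizing them, the function becomes

$$\psi(\xi)=\tfrac12\xi'T\xi-\gamma\xi_1,\qquad \xi\in R^{q+1},$$

where $T$ is tridiagonal and $I\le T\le\kappa I$. Its minimizer has norm $\rho$, and

$$\xi_{q+1}=0\quad\Longrightarrow\quad\psi(\xi)-\min\psi\ge\tau_q^{-2}\,[\psi(0)-\min\psi]. \tag{23}$$

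*Step 2: hiding the variables.* Put $a=n-1$ and $M=\lceil(q+1)/a\rceil$, so that $aM\le q+a$. Divide the stages into $M$ consecutive intervals, the $i$th having at least $\lceil(i+1)a/m\rceil$ stages. This is possible because, by (19),

$$\sum_{i=1}^M\left\lceil\frac{(i+1)a}m\right\rceil\le\frac{aM(aM+3a+2m)}{2am}\le\frac{(q+\frac52a+m)^2}{2am}\le N.$$

Interval $i$ then contains at least $(i+1)a$ control variables.

We shall choose orthonormal vectors $w_1,\cdots,w_{q+1}\in R^{Nm}$, with $w_j$ supported in interval $\lceil j/a\rceil$, and set

$$J(u)=\tfrac12\|u\|^2+\tfrac12\xi'(T-I)\xi-\gamma\xi_1,\qquad \xi_j=w_j'u. \tag{24}$$

The vector $w_j$ is chosen after the method has selected $u^j$. We take it to be a unit vector, supported in interval $i=\lceil j/a\rceil$, that is orthogonal to $u^1,\cdots,u^j$ and to the earlier vectors $w_l$ of that interval. These are at most $ia+a-1$ homogeneous linear conditions on at least $(i+1)a$ variables, so such a vector exists.

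At the point $u^j$ we then have $\xi_l=0$ for all $l\ge j$, including the indices for which $w_l$ is chosen later. Since $T$ is tridiagonal, $J(u^j)$ and $\nabla J(u^j)$ depend only on $u^j$ and $w_1,\cdots,w_j$. They can therefore be reported to the method at once, together with $\partial^2H/\partial u^2=I$. All reported values of $J$ and $\nabla J$ agree with the final function (24).

The function (24) can be written as

$$J(u)=\psi(\xi)+\tfrac12\Big\|u-\sum_j\xi_jw_j\Big\|^2.$$

Hence $I\le\nabla^2J\le\kappa I$, $\|u^*\|=\rho$, and $J(u^*)=\min\psi$. At $u^{q+1}$ we have $\xi_{q+1}=0$, so (23) gives (21).

*Step 3: realization with $n$ states.* The matrix $T-I$ is tridiagonal and positive semidefinite. Complete squares in the order $\xi_{q+1},\xi_q,\cdots,\xi_1$. A zero pivot causes no difficulty, since its row and column must vanish. The result is

$$\xi'(T-I)\xi=\sum_{j=1}^{q+1}(\varphi_j\xi_{j-1}+\vartheta_j\xi_j)^2,\qquad \xi_0=0, \tag{25}$$

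for suitable scalars $\varphi_j,\vartheta_j$.

Number the state components $0,1,\cdots,a$. At the first stage of each interval, let $A_k$ move component $a$ into component $0$ and set the other components to zero. At all other stages, let $A_k=I$.

For a stage $k$ in interval $i$, let row $0$ of $B_k$ be zero. For $l=1,\cdots,a$, let row $l$ be the transposed stage-$k$ block of $w_{(i-1)a+l}$, where $w_j=0$ for $j>q+1$. By induction on $i$, the state at the end of interval $i$ is

$$\left(\xi_{(i-1)a},\ \xi_{(i-1)a+1},\ \cdots,\ \xi_{ia}\right).$$

The terms of (25) with $(i-1)a<j\le ia$ form a positive semidefinite quadratic function of this state, and we charge one half of their sum at that time. The term $-\gamma\xi_1$ is charged at the end of the first interval. All other $Q_k$ and $c_k$ are zero.

This puts (24) in the form (20). For (20) we have $\partial^2H/\partial u^2=I$, as was reported to the method. Q.E.D.

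The problems (20) leave the class of [1] only through their intermediate state costs. Those costs allow the state to discard each $\xi_j$ after use. With a terminal cost alone, all the $\xi_j$ would have to be carried to time $N$, which limits their number to $n$.

Proposition 4 shows that neither part of Proposition 3 can be achieved by a deterministic method with $q$ evaluations per cycle in the range (19). For part a) this is immediate from (21). For part b), note that (21) implies

$$\|u^{q+1}-u^*\|\ge\frac{\|0-u^*\|}{\sqrt\kappa\,\tau_q},$$

while $\|u^*\|=\rho$ may be arbitrarily small. So no superlinear estimate can hold with constants depending only on the dimensions and on (5). This concerns uniform estimates such as (18), and does not restrict the eventual behavior of a method on one fixed problem.

The two results also determine the deterministic cost of linear-quadratic problems at every accuracy.

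*Proposition 5:* Let $n\ge2$, $nmN\ge4(m+3n)^2$, $\kappa>1$, and $0\le\varepsilon<1$. Let $q_0$ be the least $q$ with $\tau_q^{-2}\le\varepsilon$, with $q_0=\infty$ if $\varepsilon=0$. Let $q^*$ be the least $q\ge1$ for which some deterministic method with $q$ evaluations achieves

$$J(u^{q+1})-J(u^*)\le\varepsilon\,[J(0)-J(u^*)]$$

on all linear-quadratic problems with $I\le\nabla^2J\le\kappa I$. Then

$$\min\left\{q_0,\ 0.5\sqrt{nmN}\right\}\le q^*\le\min\left\{q_0,\ 5.4\sqrt{nmN}\right\}.$$

*Proof:* We have $2(n-1)\ge n$ and $m+3n\le\frac12\sqrt{nmN}$. Every positive integer $q\le\frac12\sqrt{nmN}$ therefore satisfies (19), and the lower bound follows from (21).

For the upper bound, take $q$ gradient steps whose stepsizes are the reciprocals of the zeros of $C_q((\kappa+1-2t)/(\kappa-1))$. They multiply $J-J(u^*)$ by at most $\tau_q^{-2}$, so $q^*\le q_0$. By Proposition 3 a), the problem is also solved exactly with

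$$p+1<2\sqrt{6nmN}+m+2\le5.4\sqrt{nmN}$$

evaluations. Q.E.D.

Thus, in the worst case, the control structure is of no help to a deterministic method throughout the range (19). A constant multiple of that number of evaluations yields the exact solution.

## VI. Example

*Example 1 (continued):* The Hessian has diagonal entries $2$ and adjacent entries $-1$. For an interior segment of length $b\ge3$, the two neighboring segments add the entry $-1$ to the two off-diagonal corners of $F_{ii}$. Hence $Z_i$ is the circulant second-difference matrix.

This matrix is singular although the Hessian is positive definite, which shows why the smallest eigenvalues must be raised. Here $n_i=2$ and $\sigma_i=2-2\cos(2\pi/b)$, so $S_i$ is obtained by adding $\sigma_i/b$ to every entry of $Z_i$. By Proposition 3 the problem is solved in fewer than $2\sqrt{6N}+2$ steps, whereas the scaling of [1] needs at least $N$.

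Table I compares the numbers of gradient evaluations for the exact solution of linear-quadratic problems. The entries are computed from the formulas above and are not results of numerical experiments. The last column is the least integer exceeding the right side of (19).

TABLE I

| $n$ | $m$ | $N$ | Conjugate Gradient Bound, $mN+1$ | Scaling by Segments, $p+1$ | Deterministic Lower Bound |
|---|---|---|---|---|---|
| 2 | 1 | $10^3$ | 1001 | 220 | 38 |
| 2 | 1 | $10^4$ | 10 001 | 685 | 135 |
| 2 | 1 | $10^6$ | 1 000 001 | 6923 | 1408 |
| 10 | 2 | $10^4$ | 20 001 | 2178 | 569 |

## VII. Conclusions

With a scaling formed from gradient differences, the scaled partial conjugate gradient method extends to all smooth unconstrained discrete-time optimal control problems. Near a minimum with positive definite Hessian, it converges quadratically in cycles of $O(\sqrt{nmN}+m)$ steps. For $n\ge2$ and long horizons, no deterministic method with the same information has a guarantee of this kind with cycles of smaller order.

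Some questions remain. The leading terms of our two bounds differ by the factor $2\sqrt{3n/(n-1)}$, and the exact constant is not determined. The lower bound does not cover $n=1$. Finally, the analysis assumes exact arithmetic and exact line searches, and the constant that our proof gives in (18) grows with the length of the cycle.
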